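# The Price of Amortizing Nonconvex Optimal Control: Scaling Laws from the Smoothness of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortized optimal control trains one network to map tasks to controls. The known scaling law for this method assumes that the optimal control depends Hölder-continuously on the task, which nonconvex problems need not satisfy. We assume regularity of the data instead: a smooth control-affine system in $\mathbb R^D$, a quadratic control cost, and a terminal cost of class $C^r$ with $r\ge3$. A ReLU network reading $d$ task coordinates then reaches excess risk $\epsilon$ with size $\epsilon^{-\min\{d/2,\,(d+D)/r\}-o(1)}$. We prove a worst-case lower bound whose exponent is at least $1-r^{-1/2}-r^{-1}$ times this one, for all $d$ and $D$. When $D\ge(r-1)d$, both exponents equal $d/2$. For $d=1$ and piecewise $C^r$ value functions, we determine the worst-case exponent for every $D$ and $r$:
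$$\frac1r+\frac{r-2}{r(r-1)}\,\mathbb E[X\mid X\le D],\qquad X\sim\mathrm{Binomial}(r-1,\tfrac12).$$
We also obtain a generalization bound for exact empirical risk minimization, and a polynomial separation between learning from costs and learning from optimal controls.

## 1 Introduction

Many control applications pose nearly the same problem again and again, with a different start, target or environment. Amortization [2] moves this work offline into a network that returns a control for each new task. Its usefulness depends on how large that network has to be.

Xu, Han and Lai [1] proposed training the network on the cost functional itself and analyzed the resulting price. Suppose that the tasks have intrinsic dimension $d$ and that the optimal control is Hölder of order $\beta$. Their bounds give size about $\epsilon^{-d/\beta}$ for excess risk $\epsilon$, and risk about $n^{-\beta/(2\beta+d)}$ from $n$ tasks. The state dimension appears in neither exponent. They conclude that intrinsic dimension and regularity determine the price.

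That analysis has no lower bound, and its hypothesis concerns the unknown solution. The hypothesis can fail for very smooth data: the optimal control jumps when the best route moves from one side of an obstacle to the other. We therefore ask which scaling law follows from the smoothness of the problem alone.

Two strategies are always available. A network can store a *library* of about $\epsilon^{-d/2}$ controls. It can also store a *model* of the whole cost landscape, using about $\epsilon^{-(d+D)/r}$ numbers, and minimize that model. Our main result is that the better of these two strategies is optimal in the worst case, up to a factor in the exponent that tends to one with the smoothness. Thus the state dimension does enter the exponent. Once it is large enough, it cancels the entire benefit of smoothness.

### 1.1 Problem Setup

A task is a point $z\in[0,1]^d$, which collects the intrinsic coordinates of the initial state and the environment. Our $d$ corresponds to $d+k$ in [1]. For $u\in L^2([0,1];\mathbb R^q)$, the state $x(t)\in\mathbb R^D$ and the cost are given by
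$$\dot x=a(z,t,x)+G(z,t,x)u,\qquad x(0)=x_0(z),$$
$$J_z(u)=\int_0^1\Big(\tfrac12|u|^2+\ell(z,t,x)\Big)dt+B(z,x(1)).$$
Write $V(z)=\min_uJ_z(u)$. A network $\mathcal G(z,t)$ predicts the control, and its excess risk under a task distribution $\nu$ is
$$\mathcal E(\mathcal G)=\int\big[J_z(\mathcal G(z,\cdot))-V(z)\big]\,d\nu(z).$$
As in the experiments of [1], the network receives the parameters of the task. It has no further access to $B$ at inference time.

**Major Contributions.**

- *Two-sided scaling law.* For smooth systems with $B\in C^r$, we bound the worst-case size exponent from above and below. The bounds coincide for $D\ge(r-1)d$, and their ratio tends to one as $r\to\infty$, uniformly in $d$ and $D$.
- *An exact exponent.* For one task parameter and a piecewise $C^r$ value function, we find the exponent in every state dimension. For $D<r-1$ it is strictly smaller than those of both strategies above.
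- *Sample complexity.* In the first setting, exact self-supervised risk minimization attains risk at most $n^{-2/(d+2)+o(1)}$. For uniformly distributed tasks, access to costs is polynomially more informative in the worst case than access to optimal controls.

### 1.2 Structure of the Paper

Section 2 reduces network construction to a geometric covering problem. Section 3 states the scaling laws, and Section 4 proves them. Section 5 treats sample complexity. Section 6 discusses earlier work, and Section 7 records what remains open.

## 2 Methodology

Throughout, $d,D\ge1$ and $r\ge3$ are integers. The $C^r$ norm is the largest supremum of a derivative of order at most $r$. Constants $c,C>0$ may depend on the problem and on fixed auxiliary exponents, but never on $\epsilon$.

**Assumption 1 (Smooth data).** The functions $a,G,\ell,x_0$ are smooth and bounded, as are all their derivatives. The function $B$ is of class $C^r$ with $\|B\|_{C^r}<\infty$.

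### 2.1 Networks and Their Size

**Definition 1 (Size).** A ReLU network with $l$ layers and at most $k\ge1$ nonzero parameters, all of magnitude at most $\Theta$, has size $lk\log(e+\Theta)$. Let $\mathscr G(N)$ be the class of networks of size at most $N$. Let $N(\epsilon)$ be the infimum of the sizes of networks with $\mathcal E\le\epsilon$.

Our constructions have polylogarithmic depth and polynomially bounded weights. For them, size and parameter count agree up to logarithms.

By [3, Lemma 5], scalar networks of width $p$ on the unit cube have a uniform $\delta$-net with at most $(2l^2(p+2)\Theta^lp^{l+1}/\delta)^k$ elements when $\Theta\ge1$. Deleting unused neurons gives $p\le k+d+1$. Hence the covering numbers satisfy
$$\log\mathcal N(\delta,\mathscr G(N),\|\cdot\|_\infty)\le CN\log(N/\delta)\qquad(N\ge2,\ \delta\le1).\tag{1}$$
Our lower bounds use no other property of networks.

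### 2.2 From Shooting to Networks

**Lemma 1 (Shooting).** Under Assumption 1 there are $R_0$ and a smooth map $U:[0,1]^d\times\mathbb R^D\times[0,1]\to\mathbb R^q$ such that $F(z,p):=J_z(U(z,p,\cdot))$ is $C^r$ and
$$V(z)=\min_{p\in\mathbb R^D}F(z,p)=\min_{|p|\le R_0}F(z,p).$$
Both $R_0$ and $U$ depend on $B$ only through a bound on its $C^1$ norm.

*Proof.* Comparison with $u=0$ bounds minimizing sequences in $L^2$, uniformly in $z$. Weak convergence of controls gives uniform convergence of states, so minimizers exist. By Pontryagin's principle, a minimizer has the form $u=-G^\top\pi$, where
$$\dot\pi=-\partial_x(a+Gu)^\top\pi-\nabla_x\ell,\qquad\pi(1)=\nabla_xB.$$
Grönwall's inequality gives $|\pi|\le R_0$.

Substitute $u=-G^\top\pi$ in the equations for $(x,\pi)$. Multiply the resulting vector field by a compactly supported cutoff in $\pi$ that equals one for $|\pi|\le R_0$. Let $U=-G^\top\pi$ along the solution starting from $(x_0(z),p)$. This smooth family contains every optimal control. Finally, $F$ is a smooth function plus the composition of $B$ with a smooth map. ∎

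**Definition 2 (Skeleton).** Put $h=\epsilon^{1/r}$. An *$\epsilon$-skeleton* is a finite subset of $[0,1]^d\times\{|p|\le R_0\}$ with the following property. For every $z$ there is a $p$ such that $F(z,p)\le V(z)+C\epsilon$ and $(z,p)$ is within distance $Ch$ of the subset.

**Lemma 2 (Networks from skeletons).** Suppose that there is an $\epsilon$-skeleton with $K$ points. For every $\nu$ and $\eta>0$, there is a network of size at most $CK\epsilon^{-\eta}$ with $\mathcal E\le C\epsilon$. Its values lie in $[-R,R]^q$, where $R$ is independent of $\epsilon$.

*Proof.* We digitize the input and then simulate a Boolean circuit.

Take a power of two $\delta\in(\epsilon/2,\epsilon]$ and a shift $s\in[0,\delta)$. Put $\hat z_i=\delta\lfloor(z_i+s)/\delta\rfloor$. Binary search finds the digits of $\hat z_i$ in $O(\log(1/\epsilon))$ comparisons. Replace each comparison by a ReLU ramp of width $\delta^2$. The result is exact unless $z_i+s$ is within $\delta^2$ of $\delta\mathbb Z$. Averaging over $s$ gives a shift for which the exceptional tasks have $\nu$-measure $O(\epsilon)$. Digitize $t$ in the same way, using Lebesgue measure.

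Cover the $Ch$-neighborhood of the skeleton in $[0,1]^d\times\mathbb R^D$ by $O(K)$ dyadic cubes $Q=Z\times\Pi$ of a common side comparable to $h$. For each cube, store a Taylor polynomial $P_Q$ of degree $r-1$, with coefficients rounded to $O(\log(1/\epsilon))$ bits. Then $|P_Q-F|\le C\epsilon$ on $Q$.

Consider the assertion that $P_Q(\hat z,\cdot)$ has a smaller minimum on one half of a box than on the other. By the Tarski–Seidenberg theorem [4], this is a fixed Boolean combination of polynomial sign conditions in $\hat z$, the coefficients and the endpoints. Thus $O(\log(1/\epsilon))$ bisections, each using polylogarithmically many gates, locate a point $p_Q$ within $\epsilon$ of a minimizer on $\Pi$.

A tournament among the cubes with $\hat z\in Z$ selects the least value $P_Q(\hat z,p_Q)$. Since $F$ and $V$ are Lipschitz on the relevant compact sets, the winner $p$ satisfies $F(z,p)\le V(z)+C\epsilon$. Since $U$ is smooth, a table of $O(\epsilon^{-\eta/2})$ Taylor polynomials of sufficiently high fixed degree evaluates $U(z,p,t)$ to accuracy $C\epsilon$.

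The circuit has polylogarithmic depth and, up to logarithms, $K+\epsilon^{-\eta/2}$ gates. ReLU units compute Boolean gates exactly. Convert the output digits to real numbers and clip them to a box $[-R,R]^q$ containing the relevant values of $U$. On bounded controls, $J_z$ is bounded and is Lipschitz in $L^1$, by Grönwall's inequality. The exceptional tasks and times therefore contribute $O(\epsilon)$. ∎

## 3 Scaling Law of Model Size

For an integer $m\ge0$, define
$$S_m=\sum_{i=0}^m\binom{r-1}{i},\qquad\gamma_r(m)=\frac12-\frac{r-2}{2r}\,\frac{\binom{r-2}{m}}{S_m}.\tag{2}$$
The sum $\sum_{i\le m}(r-1-2i)\binom{r-1}{i}$ telescopes to $(r-1)\binom{r-2}{m}$. Consequently,
$$\gamma_r(m)=\frac1r+\frac{r-2}{r(r-1)}\,\mathbb E[X\mid X\le m],\qquad X\sim\mathrm{Binomial}(r-1,\tfrac12).\tag{3}$$
Extend $\gamma_r$ to real $m\ge0$ by linear interpolation. It is nondecreasing and equals $1/2$ for $m\ge r-1$. Set
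$$\underline\gamma=d\,\gamma_r(D/d),\qquad\overline\gamma=\min\Big\{\frac d2,\frac{d+D}{r}\Big\}.$$

Our lower bounds use only the system
$$\dot x=g(t)u,\qquad x(0)=0,\qquad\ell=0,\tag{4}$$
where $q=D$ and $g$ is any fixed smooth scalar function with $\int_0^1g^2=1$.

**Theorem 1 (Model size).**

1. Under Assumption 1, $N(\epsilon)\le\epsilon^{-\overline\gamma-o(1)}$ for every task distribution.
2. For system (4) and uniform $\nu$, there is a single $B$ satisfying Assumption 1, with $V\equiv0$, such that $N(\epsilon)\ge\epsilon^{-\underline\gamma+o(1)}$ as $\epsilon\to0$.
3. For all $d$ and $D$, we have $\underline\gamma\ge(1-r^{-1/2}-r^{-1})\,\overline\gamma$. If $D\ge(r-1)d$, then $\underline\gamma=\overline\gamma=d/2$.

In particular, the best exponent that is valid in every state dimension is exactly $d/2$, whatever the finite smoothness $r$. For fixed $D$, the exponent instead tends to zero as $r\to\infty$. This does not contradict [1]. It shows that the dimension-independent gain from smoothness in [1] depends on assuming regularity of the solution.

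The lower bound also holds when the environment enters only through the running cost, as in [1]. Choose $g$ to vanish on $[1/2,1]$. Then $B(z,x(1))=\int w(t)B(z,x(t))\,dt$ for any smooth probability density $w$ supported in that interval.

For one task parameter, we close the gap under a further hypothesis.

**Assumption 2 (Piecewise smooth value).** We have $d=1$, and $[0,1]$ is a finite union of closed intervals on each of which $V$ is $C^r$.

This allows finitely many kinks in $V$. Optimal controls may be nonunique and may have infinitely many jumps.

**Theorem 2 (Exact exponent).** Under Assumptions 1 and 2, for every task distribution,
$$N(\epsilon)\le\epsilon^{-\gamma_r(D)-o(1)}.$$
For every $D$ and $r$, some problem satisfying both assumptions has $N(\epsilon)=\epsilon^{-\gamma_r(D)+o(1)}$ for uniform $\nu$.

The first values of the exponent are as follows.

| $\gamma_r(D)$ | $D=1$ | $D=2$ | $D=3$ | $D=4$ | $D\ge5$ |
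|---|---|---|---|---|---|
| $r=3$ | 4/9 | 1/2 | 1/2 | 1/2 | 1/2 |
| $r=4$ | 3/8 | 13/28 | 1/2 | 1/2 | 1/2 |
| $r=5$ | 8/25 | 23/55 | 12/25 | 1/2 | 1/2 |
| $r=6$ | 5/18 | 3/8 | 35/78 | 91/186 | 1/2 |

## 4 Proof of Main Theorems

We first outline the argument. By Lemma 2, an upper bound follows from a small skeleton. For a lower bound, we build a nonnegative cost with many separate valleys, each serving its own cell of tasks. A bump of height $h^r$ and width $h$ can close one valley without affecting the others. With two copies of this landscape, each cell then carries an independent bit that the network must know.

The construction adds one state coordinate at a time, and its scales obey Pascal's rule. The matching upper bound recovers these scales from Hessian eigenvalues and solves a linear program.

### 4.1 Two General Skeletons

**Lemma 3.** There is an $\epsilon$-skeleton with at most $C\epsilon^{-\overline\gamma}$ points.

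*Proof.* An $h$-net of $[0,1]^d\times\{|p|\le R_0\}$ is a skeleton with $C\epsilon^{-(d+D)/r}$ points.

For the other bound we use the argument of Dudley and Bronshtein–Ivanov [5, 6]. Choose minimizers $p(z)$ with $|p(z)|\le R_0$, and a bound $\Lambda$ for $\|\nabla_z^2F\|$ on this region. Put $v(z)=\Lambda z-\nabla_zF(z,p(z))$. Adding two Taylor inequalities gives
$$[F(z,p(z'))-V(z)]+[F(z',p(z))-V(z')]\le(v(z)-v(z'))\cdot(z-z').$$
Both brackets are nonnegative.

Group the tasks by the grid cube of side $\sqrt\epsilon$ that contains $z+v(z)$. There are at most $C\epsilon^{-d/2}$ groups. Within each group,
$$|z-z'|^2+2(v(z)-v(z'))\cdot(z-z')\le d\epsilon.$$
One point $(z',p(z'))$ from each group therefore gives a skeleton. ∎

### 4.2 A Smooth Cost with Many Valleys

We use the following case of Whitney's extension theorem [8, Chapter VI, §2.3]. Let $E_i\subset\mathbb R^n$ be finitely many disjoint compact sets, and let $P_i\ge0$ be polynomials of degree less than $r$. Suppose that
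$$|\partial^\alpha P_i(w)|\le H,\qquad|\partial^\alpha(P_i-P_j)(w)|\le H|w-w'|^{r-|\alpha|}\tag{5}$$
whenever $|\alpha|<r$, $w\in E_i$ and $w'\in E_j$. Then there is a function $W$ that equals $P_i$ near $E_i$ and has $\|W\|_{C^r}\le C(n,r)H$. Off the sets $E_i$, Whitney's formula is a locally finite combination of the $P_i$ with smooth nonnegative coefficients. Hence $W$ is smooth and nonnegative.

Fix an integer $L\ge1$. Let $M$ be a large integer and put $\lambda=M^{-L}$. For $0\le m\le r-1$, define
$$\rho_m=\lambda^{\binom{r-2}{m}},\quad b_m=\lambda^{\binom{r-1}{m}},\quad h_m=b_0\cdots b_m,\quad K_0=\lambda^{-1},\quad K_m=\frac{K_{m-1}}{\rho_mb_m^m}.$$
For $m\ge1$ we have $b_m=\rho_m\rho_{m-1}$ and $\rho_m^m=\rho_{m-1}^{r-1-m}$. These identities and induction give
$$\rho_m^{r-1}b_m^m=b_m^{r-1},\qquad K_m^2h_m^r=\rho_m^{r-2},\qquad K_m=h_m^{-r\gamma_r(m)}.\tag{6}$$
Put $\theta_m=(m+1)/(4r)\le1/4$ and $c_0=(4r)^{-2}$. Constants in this subsection are independent of $M$.

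**Lemma 4 (Valleys).** For $0\le m\le r-1$ there are a constant $A_m\ge2$ and smooth functions $\Phi\ge0$ and $\phi_j\in[0,1]$, $0\le j<K_m$, on $\mathbb R\times\mathbb R^m$ with the following properties.

- **(a)** $\|\Phi\|_{C^r}\le CM^r$. The $\phi_j$ have disjoint supports, and $|\partial^\alpha\phi_j|\le Ch_m^{-|\alpha|}$ for $|\alpha|\le r$.
- **(b)** If $\Phi(z,y)<c_0h_m^r$, then $|y|_\infty\le A_m$ and $K_mz\in[-\theta_m,K_m+\theta_m]$. If in addition $K_mz\in[j+\theta_m,j+1-\theta_m]$ with $0\le j<K_m$, then $\phi_j(z,y)=1$.
- **(c)** For every $z\in[0,1]$ there is a $y$ such that $\Phi(z,y)=0$, and $\phi_j(z,y)=0$ whenever $K_mz\notin(j,j+1)$.

*Proof.* For $m=0$ we have $K_0=1/h_0$. Using cutoffs at scale $h_0$, take $\Phi=0$ on $[0,1]$ and $\Phi=h_0^r$ at distance at least $\theta_0h_0$ from $[0,1]$. Take $\phi_j$ supported in $(jh_0,(j+1)h_0)$ and equal to one on the interval specified in (b).

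Let $m\ge1$, and mark the objects of level $m-1$ with primes. Drop the subscript $m$ and put $\tau=\rho b^m$ and $\kappa=\rho^{r-2}$. Then
$$K\tau=K',\qquad h=bh',\qquad\kappa\tau=b^{r-1},\qquad h^r=\kappa/K^2.$$
We give each task interval of length $\tau$ its own box. Inside the box, $y_1$ is tied to $z$ and serves as the task variable of $\Phi'$.

*Step 1: placing the boxes.* Write $1/b=M^n$, where $n$ is independent of $M$. For an integer $i$, let $\bar i\in[0,b^{-m})$ be its residue modulo $b^{-m}$. Expand $\bar i$ in base $M^m$, identify its digits with vectors $\mathbf a_0,\dots,\mathbf a_{n-1}\in\{0,\dots,M-1\}^m$, and set
$$\mathbf n(i)=\sum_{l<n}(2M)^l\mathbf a_l.$$
If $\bar i\ne\bar j$ and their highest differing digit has index $l$, then $|\bar i-\bar j|\le M^{m(l+1)}$. Also $|\mathbf n(i)-\mathbf n(j)|_\infty\ge\max\{1,(2M)^l/2\}$. Therefore
$$|\bar i-\bar j|\le\big(2M|\mathbf n(i)-\mathbf n(j)|_\infty\big)^m.\tag{7}$$

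For $0\le i<1/\tau$, put
$$y^i=8A'b\,\mathbf n(i),\qquad w^i=(i\tau,y^i),\qquad E_i=w^i+[-2A'b,2A'b]^{1+m}.$$
On these boxes, $|y|_\infty\le A:=10A'2^n$.

For $i\ne j$, the distance $\delta=|w^i-w^j|_\infty$ is at least $8A'b$. This is clear if $\bar i\ne\bar j$. Otherwise $\delta\ge\rho\ge b/\lambda$, which suffices for large $M$. So the boxes are disjoint, and all distances between points of $E_i$ and $E_j$ are comparable to $\delta$.

We claim that
$$\kappa\tau|i-j|\le CM^r\delta^{r-1}.\tag{8}$$
If $|i-j|\ge b^{-m}/2$, then $\delta\ge\rho/2$, and the left side is at most $\rho^{r-2}\delta\le C\delta^{r-1}$. Otherwise $|i-j|\le|\bar i-\bar j|$. By (7), the left side is then at most $b^{r-1}(M\delta/b)^m$. This proves (8), because $m\le r-1$ and $\delta\ge b$.

*Step 2: tying $y_1$ to $z$.* Write $v^i=(y-y^i)/b\in\mathbb R\times\mathbb R^{m-1}$, and define
$$f_i=z-\tau(i+v^i_1),\qquad P_i=\kappa f_i^2.$$
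Each difference $f_i-f_j$ is constant. By (8) and $\kappa\tau/b=b^{r-2}$,
$$\kappa|f_i-f_j|\le\kappa\tau|i-j|+b^{r-2}\delta\le CM^r\delta^{r-1}.$$
Since $\tau\le b$, we have $|\nabla f_i|\le C$, and $|f_i|+|f_j|\le C\delta$ on $E_i\cup E_j$. Thus the affine function $P_i-P_j=\kappa(f_i-f_j)(f_i+f_j)$ has size $O(M^r\delta^r)$ and gradient $O(M^r\delta^{r-1})$ there. This verifies (5) with $H=CM^r$. Let $W\ge0$ be the extension.

*Step 3: inserting the previous level.* Take cutoffs $\chi_i\in[0,1]$ at scale $b$, supported in $E_i$ and equal to one on $w^i+[-A'b,A'b]^{1+m}$. Set
$$\Phi=W+b^r\Big(1-\sum_i\chi_i+\sum_i\chi_i\,\Phi'(v^i)\Big),\qquad\phi_{iK'+j'}=\chi_i\,\phi'_{j'}(v^i).$$
Property (a) follows by scaling and disjointness.

Suppose that $\Phi(z,y)<c_0h^r$. The expression in parentheses is then less than $c_0h'^r<1$. Hence $(z,y)$ lies in some $E_i$, and $\Phi'(v^i)<c_0h'^r$. Moreover, $\kappa f_i^2=W<c_0\kappa/K^2$, which means
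$$|Kz-iK'-K'v^i_1|<\frac1{4r}=\theta-\theta'.\tag{9}$$
By induction, $K'v_1^i\in[-\theta',K'+\theta']$ and $|v^i|_\infty\le A'$. This proves the first assertion of (b). It also gives $|z-i\tau|\le2\tau\le A'b$, so $\chi_i=1$.

If $Kz\in[j+\theta,j+1-\theta]$, put $j'=j-iK'$. Then (9) gives $K'v^i_1\in(j'+\theta',j'+1-\theta')$. This forces $0\le j'<K'$, and induction gives $\phi'_{j'}(v^i)=1$. Hence $\phi_j=1$.

For (c), write $z=\tau(i+v_1)$ with $v_1\in[0,1]$. Complete $v_1$ to the zero $v$ of $\Phi'$ supplied by induction, and take $y=y^i+bv$. There $W=0$ and $\chi_i=1$, and both assertions follow. ∎

### 4.3 A Hard Family

The *core* of a box is the concentric box with half the side lengths.

**Lemma 5 (One bit per cell).** For small $\epsilon$ there is a grid partition of $[0,1]^d$ into $K=\epsilon^{-\underline\gamma+o(1)}$ congruent boxes, whose diameters tend to zero, with the following property. For each $\sigma\in\{\pm1\}^K$ there is a smooth $\Psi_\sigma\ge0$ on $\mathbb R^d\times\mathbb R^D$ with $\|\Psi_\sigma\|_{C^r}\le1$ such that:

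1. For $z$ in box $j$, the function $\Psi_\sigma(z,\cdot)$ has a zero in the unit ball that depends only on $z$ and $\sigma_j$.
2. For $z$ in the core of box $j$, the inequality $\Psi_\sigma(z,x)<\epsilon$ implies $\sigma_jx_1\ge1/(3\sqrt D)$.

*Proof.* Choose integers $m_1\ge\dots\ge m_d\ge0$ that differ by at most one and sum to $\min\{D,(r-1)d\}$. Then $m_1\ge1$ and $\sum_i\gamma_r(m_i)=\underline\gamma$. Split the initial coordinates of $x$ into consecutive groups $y^{(i)}\in\mathbb R^{m_i}$.

Fix $L$ and a small $h>0$. Apply Lemma 4 to group $i$ with $M_i=\lfloor h^{-1/(LS_{m_i})}\rfloor$. Its final scale lies in $[h,Ch]$, and $M_i\le h^{-1/L}$. By (6), the product grid has $K\asymp h^{-r\underline\gamma}$ boxes, indexed by $j=(j_1,\dots,j_d)$. Define
$$\Phi^\pm(z,x)=\sum_{i=1}^d\Phi^{(i)}(z_i,y^{(i)})+h^r\sum_{j:\ \sigma_j=\mp1}\ \prod_{i=1}^d\phi^{(i)}_{j_i}(z_i,y^{(i)}).$$
By (a), these functions have $C^r$ norm at most $Ch^{-r/L}$. For $z$ in box $j$, property (c) gives a zero of $\Phi^{\sigma_j}(z,\cdot)$ that depends only on $z$. We set its unused coordinates to zero.

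For $z$ in the core of box $j$, property (b) gives $\Phi^{-\sigma_j}(z,\cdot)\ge c_0h^r$ everywhere. Indeed, wherever the first sum is smaller than $c_0h^r$, the product indexed by $j$ equals one.

Let $A=\max_iA_{m_i}$. Take a smooth $\omega:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-A]$ and equals one on $[A,\infty)$. Consider
$$\omega(x_1)\Phi^+(z,x-2Ae_1)+(1-\omega(x_1))\Phi^-(z,x+2Ae_1).$$
The translated zero of $\Phi^{\sigma_j}$ is a zero of this function and has $|x|_\infty\le3A$. On the core of box $j$, a value below $c_0h^r$ forces $|x_1-2A\sigma_j|\le A$.

Replace $x$ by $3A\sqrt D\,x$ and divide by $Ch^{-r/L}$. Both properties then hold with $\epsilon=ch^{r+r/L}$ and $K\asymp\epsilon^{-\underline\gamma L/(L+1)}$. Let $L$ grow sufficiently slowly as $\epsilon\to0$. ∎

To turn a function $\Psi\ge0$ into a control problem, take a compactly supported smooth cutoff $\zeta\in[0,1]$ that equals one on the unit ball. Put
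$$B(z,x)=\zeta(x)\big(\Psi(z,x)-\tfrac12|x|^2\big).\tag{10}$$
For system (4), we have $\|u\|_{L^2}\ge|x(1)|$, with equality for $u(t)=g(t)x(1)$. Therefore, with $x=x(1)$,
$$J_z(u)\ge\zeta\Psi+(1-\zeta)\tfrac12|x|^2\ge\min\{\Psi(z,x),\tfrac12\}.\tag{11}$$
Every zero of $\Psi(z,\cdot)$ in the unit ball gives a control of cost zero.

### 4.4 The Sharp Skeleton for One Parameter

We need a covering estimate of the kind introduced by Yomdin [9, 10]. The *complexity* of a semialgebraic set refers to the ambient dimension and to the number and degrees of its defining polynomials. We use three standard facts [4, 10], all uniform in the coefficients:

- First-order definitions preserve bounded complexity.
- Sets of bounded complexity have boundedly many connected components.
- Projections have semialgebraic sections of bounded complexity, which are smooth almost everywhere.

**Lemma 6 (Semialgebraic covering).** Let $\mathcal A\subset\mathbb R^n$ be a bounded semialgebraic set. Let $\Xi$ be a polynomial map with $|\Xi|\le C_0$ on $\mathcal A$. Suppose that, for each $w\in\mathcal A$, the set $\{v:|D\Xi(w)v|\le1\}$ lies in some rotated box with half-sides $a_1,\dots,a_n$, and also in the slab $|v_1|\le a$. Then:

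1. For every $\delta>0$, the set $\mathcal A$ is covered by $C\prod_i\max\{1,a_i/\delta\}$ cubes of side $\delta$.
2. The first-coordinate projection of $\mathcal A$ consists of at most $C$ intervals, of total length at most $Ca$.

Here $C$ depends only on $C_0$, the dimensions, the complexity of $\mathcal A$ and the degree of $\Xi$.

*Proof.* Order the half-sides so that $a_1\ge\dots\ge a_n$. Let $\pi$ be a projection onto $k$ coordinates, and let $\psi:\pi\mathcal A\to\mathcal A$ be a semialgebraic section. Write $J_k$ for the $k$-dimensional Jacobian.

Any $k$ components of $\Xi\circ\psi$ define a map into a bounded cube, with boundedly many isolated points in each fiber. The area formula and the Cauchy–Binet formula give $\int J_k(\Xi\circ\psi)\le C$.

On the other hand, $J_k\psi\ge1$. Every $k$-dimensional section of the rotated box has volume at most $Ca_1\cdots a_k$. Hence $D\Xi$ expands $k$-volume by at least $c/(a_1\cdots a_k)$, and
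$$\operatorname{vol}_k(\pi\mathcal A)\le Ca_1\cdots a_k.$$
For the first-coordinate projection we have $|(\Xi\circ\psi)'|\ge1/a$, which proves part 2.

Take a randomly shifted grid of mesh $\delta$. In each closed grid cube that meets $\mathcal A$, choose a face of least dimension that meets $\mathcal A$, possibly the cube itself. Its relative boundary misses $\mathcal A$. It therefore contains a whole component of the intersection of $\mathcal A$ with the flat it spans.

The number of cubes met is thus at most $C$ times the number of grid flats met. For a fixed direction of codimension $k$, the expected number of flats met is $\delta^{-k}\operatorname{vol}_k(\pi\mathcal A)$. Summing over directions proves part 1. ∎

From now on, $h=\epsilon^{1/r}$, $m=D$, and $e$ is the unit vector in the $z$-direction of $\mathbb R^{1+m}$.

**Lemma 7 (Counting contact points).** Let $I$ be a compact interval and $E\in C^r(I\times\mathbb R^m)$. Let $\mathcal W\subset I\times\{|p|\le R_0+1\}$ be a set with at most three points over any $z$-interval of length $\Delta$. Suppose that, at each point of $\mathcal W$,
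$$|\nabla E-\xi e|\le2h^{r-1}\ \text{ for some }|\xi|\le\frac{2\epsilon}{\Delta},\qquad H:=\nabla^2E+3h^{r-2}\mathrm{Id}\succeq\frac{\epsilon}{4\Delta^2}ee^\top+h^{r-2}\mathrm{Id}.\tag{12}$$
Suppose also that the eigenvalues of $H$ satisfy $\lambda_i\asymp s_i^{r-2}$, for numbers $1\ge s_0\ge\dots\ge s_m\ge h$ common to all points. Then, for every $\eta>0$ and $\tau\in[h,1]$,
$$\#\mathcal W\le Ch^{-\eta}\,\mu(\tau)\prod_{i=0}^m\frac1{\max\{\tau,s_i\}},\qquad\mu(\tau):=1+\Big(\frac\tau h\Big)^{r/2}\max_i\,\min\Big\{\frac{s_i}\tau,\frac\tau{s_i}\Big\}^{(r-2)/2}.\tag{13}$$

*Proof.* Let $Q$ be a cube of side $\tau$ that contains a point $w_Q\in\mathcal W$. Let $P$ be the Taylor polynomial of $E$ of degree $r-1$ at $w_Q$, and put
$$\Xi(w)=\Big(\frac{w-w_Q}{\tau},\ \frac{\partial_zP(w)}{\tau^{r-1}+\epsilon/\Delta},\ \frac{\nabla_pP(w)}{\tau^{r-1}}\Big).$$
At $w\in\mathcal W\cap Q$, Taylor's theorem and (12) give $|\Xi|\le C$ and $\|\nabla^2P-H\|\le C\tau^{r-2}$. If $|D\Xi(w)v|\le1$, then $|v|\le\tau$, and consequently
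$$(H+\tau^{r-2}\mathrm{Id})v=\alpha e+y,\qquad|\alpha|\le\epsilon/\Delta,\quad|y|\le C\tau^{r-1}.$$

Use an orthonormal eigenbasis of $H$. In this basis $v_i=(\alpha e_i+y_i)/(\lambda_i+\tau^{r-2})$. By (12),
$$\sum_ie_i^2/\lambda_i\le4\Delta^2/\epsilon,\qquad\lambda_i\ge h^{r-2}.$$
In particular, $|e_i|\le2\Delta\sqrt{\lambda_i/\epsilon}$ and $|\alpha e_i|/\lambda_i\le2h$. It follows that
$$|v_i|\le a_i:=C\big(h+\tau\min\{1,(\tau/s_i)^{r-2}\}\big),$$
$$|e\cdot v|\le4\Delta+\frac{C\Delta}{\sqrt\epsilon}\max_i\frac{\tau^{r-1}\sqrt{\lambda_i}}{\lambda_i+\tau^{r-2}}\le a:=C\Delta\,\mu(\tau).$$

Let $\mathcal A$ consist of all points of $Q$ at which $\Xi$ satisfies the hypotheses of Lemma 6 with these bounds. This set is semialgebraic of bounded complexity and contains $\mathcal W\cap Q$. Part 2 of that lemma gives
$$\#(\mathcal W\cap Q)\le C\mu(\tau).$$

It remains to count cubes. Put $M=h^{-\eta/(3m+3)}$. If $\tau/M\ge h$, part 1 covers $\mathcal W\cap Q$ by $CM^k$ cubes of side $\tau/M$, where $k=\#\{i:\tau>s_i/M\}$.

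Iterate through the scales $1,M^{-1},M^{-2},\dots$, stopping at the last one that is at least the target scale $\tau$. There are boundedly many steps. Index $i$ contributes at most $M^2/\max\{\tau,s_i\}$ in total. A final subdivision to side $\tau$ costs a factor $CM^{m+1}$. Multiplying by the number of points per cube proves (13). ∎

**Lemma 8 (Sharp skeleton).** Under Assumptions 1 and 2, there is an $\epsilon$-skeleton with at most $\epsilon^{-\gamma_r(D)-o(1)}$ points.

*Proof.* For $m\ge r-1$, use Lemma 3. Assume now that $1\le m\le r-2$. It suffices to treat one interval $I$ from Assumption 2. There $E=F-V$ is $C^r$ and nonnegative.

*Step 1: a greedy skeleton.* Start at the left endpoint of $I$. Given $z_j$, choose a zero $w_j=(z_j,p_j)$ of $E$ with $|p_j|\le R_0$, and put
$$E_j(w)=E(w)+h^{r-2}|w-w_j|^2.$$
Let $z_{j+1}$ be the first $z>z_j$ at which the continuous function $\min_pE_j(z,p)$ equals $\epsilon$. Stop if there is no such $z$ in $I$.

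The steps $\Delta_j=z_{j+1}-z_j$ lie in $[c\epsilon,h]$, so the procedure terminates. The inequality $E_j(w)\le\epsilon$ implies both $E(w)\le\epsilon$ and $|w-w_j|\le h$. Hence the points $w_j$ form a skeleton. In counting them, we omit the first and the last.

*Step 2: contact points.* Minimize $E_j(z,p)-\varphi_j(z)$ over $[z_j,z_{j+1}]\times\mathbb R^m$, where
$$\varphi_j(z)=\frac\epsilon2\Big[\frac{z-z_j}{\Delta_j}+\Big(\frac{z-z_j}{\Delta_j}\Big)^2\Big].$$
The objective is nonnegative over both endpoints. It is negative somewhere, because $\nabla E_j(w_j)=0$ and $\varphi_j'(z_j)>0$. The minimum is therefore attained at an interior point $\hat w_j$. At this point,
$$|\hat w_j-w_j|\le h,\qquad\nabla E_j=\varphi_j'e,\qquad\nabla^2E_j\succeq\frac{\epsilon}{\Delta_j^2}ee^\top.$$
These relations imply (12) whenever $\Delta_j\in[\Delta,2\Delta]$.

Sort the points $\hat w_j$ by the dyadic sizes of $\Delta_j$ and of the eigenvalues of $H$, which lie in $[h^{r-2},C]$. This gives polylogarithmically many classes, and Lemma 7 applies to each.

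*Step 3: a linear program.* Fix a class $\mathcal W$ and write $s_i=h^{x_i}$, so that $0\le x_0\le\dots\le x_m\le1$. Define
$$T_0=-\frac{r-2}2x_0,\qquad T_j=\sum_{i<j}x_i+\frac{m-j}2(x_{j-1}+x_j)-\frac{r-2}2x_j\quad(1\le j\le m).$$
We apply (13) at three kinds of scale:

- At $\tau=1$, we have $\mu\asymp h^{-r/2}s_0^{(r-2)/2}$.
- At $\tau=\sqrt{s_{j-1}s_j}$ with $1\le j<m$, we have $\mu\asymp(\tau/h)(s_j/h)^{(r-2)/2}$.
- At $\tau=h$, we have $\mu\le2$.

Together these give $\#\mathcal W\le Ch^{-\eta-r/2-T}$, where
$$T=\min\Big\{T_0,\dots,T_{m-1},\ T_m-\frac r2(1-x_m)\Big\}.\tag{14}$$
It remains to prove that $T\le-\delta$, where
$$\delta:=\frac r2-r\gamma_r(m)=\frac{r-2}2\,\frac{\binom{r-2}m}{S_m}.$$

Define $\omega_{-1}=0$ and
$$(r-2-i)\omega_i=2\delta+i\omega_{i-1}\qquad(0\le i<m).\tag{15}$$
This nonnegative sequence is nondecreasing. Indeed, $\omega_{i-1}\le\omega_i$ implies $(r-2-2i)\omega_i\le2\delta$, and then
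$$(r-3-i)(\omega_{i+1}-\omega_i)=2\delta-(r-4-2i)\omega_i\ge0.$$
Multiplying (15) by $\binom{r-2}i$ and summing gives
$$m\binom{r-2}m\omega_{m-1}=2\delta\sum_{i<m}\binom{r-2}i=\delta\Big(S_m-\binom{r-2}m\Big).$$
Hence, by (3),
$$m\omega_{m-1}=\frac{r-2}2-\delta=r\gamma_r(m)-1\le m.\tag{16}$$
We have shown that $0\le\omega_0\le\dots\le\omega_{m-1}\le1$. The right side of the next inequality is therefore a convex combination of the entries in (14):
$$T\le T_0+\sum_{j=0}^{m-1}\omega_{m-1-j}(T_{j+1}-T_j)-\frac r2\omega_0(1-x_m).$$

Put $y_0=x_0$ and $y_j=(x_j-x_{j-1})/2$ for $j\ge1$. Direct subtraction gives
$$T_{j+1}-T_j=(m-j)y_j-(r-1-m+j)y_{j+1}.$$
In the first two terms of the bound on $T$, the coefficient of $y_0$ is $-\delta$, by (16). The coefficient of every other $y_j$ is $-2\delta$, by (15). Since $x_m=y_0+2\sum_{j\ge1}y_j$ and $\omega_0=2\delta/(r-2)$,
$$T\le-\delta x_m-\frac r{r-2}\,\delta(1-x_m)\le-\delta.$$
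Thus $\#\mathcal W\le Ch^{-\eta}\epsilon^{-\gamma_r(m)}$. Sum over the classes and let $\eta\to0$. ∎

### 4.5 Proof of Theorems 1 and 2

*Upper bounds.* Lemmas 2 and 3 prove Theorem 1(1). Lemmas 2 and 8 prove the upper bound in Theorem 2.

*Lower bound.* For large $n$, choose disjoint cubes $Q_n\subset[0,1]^d$ of side $1/(2n^2)$. Let $\Lambda_n$ be the homothety from $Q_n$ onto $[0,1]^d$. Take a smooth cutoff $\chi\ge0$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Apply Lemma 5 with $\epsilon=2^{-n}$, and set
$$\Psi(z,x)=\sum_nn^{-2r-1}\chi(\Lambda_nz)\,\Psi_{\sigma^{(n)}}(\Lambda_nz,x).$$
The summands have disjoint supports and $C^r$ norms $O(1/n)$, so the series converges in $C^r$. Define $B$ by (10). For every choice of signs, Assumption 1 holds and $V\equiv0$.

We choose $\sigma^{(n)}$ separately for each $n$. Let $K$ be the number of boxes at that level, and let $K'\ge cK$ count those inside $[1/4,3/4]^d$. Identify these boxes with their preimages in $Q_n$.

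Put $N=K/\log^2K$. By (1), the class $\mathscr G(N)$ has a $1/(4\sqrt D)$-net with $e^{o(K)}$ elements. Each element determines a sign for each of the $K'$ boxes. The sign is $+1$ if its terminal state has $x_1(1)>0$ on at least half of the core, and $-1$ otherwise.

By Hoeffding's inequality, random signs agree with a fixed pattern on at least $3K'/4$ boxes with probability at most $e^{-K'/8}$. We can therefore choose $\sigma^{(n)}$ to disagree with every pattern from the net on at least $K'/4$ boxes.

Since $\int|g|\le1$, uniformly close controls have equally close terminal states. Every network in $\mathscr G(N)$ thus has $\sigma^{(n)}_jx_1(1)<1/(3\sqrt D)$ on at least half of the core of at least $K'/4$ boxes. By Lemma 5(2) and (11), its excess risk is at least $cn^{-2d-2r-1}2^{-n}$. As $N=2^{n(\underline\gamma-o(1))}$, monotonicity of $N(\epsilon)$ proves Theorem 1(2).

For $d=1$, this problem satisfies Assumption 2. This completes the proof of Theorem 2.

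*Comparison of the exponents.* Let $1\le m\le r/2$ be an integer. Condition the variable $X$ in (3) on $X\le m$, and put $Y=m-X$. The identity $(r-1-i)\binom{r-1}i=(i+1)\binom{r-1}{i+1}$ gives $\mathbb E[(r-1-X)Y]=\mathbb E[X(Y+1)]$. Equivalently,
$$(r-2m)\,\mathbb EY+2\,\mathbb EY^2=m.$$
Write $\mathbb EY=my$ with $y\in[0,1]$. Jensen's inequality yields $ry^2\le(r-2m)y+2my^2\le1$. Hence $\mathbb EX\ge(1-r^{-1/2})m$.

Since $\frac{r-2}{r-1}(1-r^{-1/2})\ge1-r^{-1/2}-r^{-1}$, formula (3) gives
$$\gamma_r(m)\ge(1-r^{-1/2}-r^{-1})\frac{1+m}r.$$
This also holds at $m=0$. By interpolation, it holds for real $m\le(r-2)/2$, and at that endpoint $(1+m)/r=1/2$. Monotonicity of $\gamma_r$ proves the inequality in Theorem 1(3). The equality for $D\ge(r-1)d$ follows from (2). ∎

## 5 Extension to Sample Complexity

Let $z_1,\dots,z_n$ be independent tasks drawn from $\nu$. The self-supervised method of [1] minimizes $\frac1n\sum_iJ_{z_i}(\mathcal G(z_i,\cdot))$. We bound its risk, and then compare the information in costs with the information in solutions.

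**Theorem 3 (Sample complexity).**

1. Under Assumption 1, let $\gamma=\overline\gamma$. If Assumption 2 also holds, one may take $\gamma=\gamma_r(D)$. Let $\hat{\mathcal G}$ minimize the empirical cost over the networks in $\mathscr G(n^{\gamma/(1+\gamma)})$ with values in $[-R,R]^q$, where $R$ is as in Lemma 2. Then
$$\mathbb E\,\mathcal E(\hat{\mathcal G})\le n^{-1/(1+\gamma)+o(1)}\le n^{-2/(d+2)+o(1)}.$$
2. Take system (4) and uniform $\nu$. Let $B$ be unknown in a fixed, sufficiently large $C^r$ ball, and allow learners of unrestricted size.
   - **(a)** Some learner that observes the functionals $J_{z_i}$ has expected excess risk at most $C(\log n/n)^{r/d}$.
   - **(b)** For a suitable selection of optimal controls as labels, every learner that observes only the tasks, labels and optimal values has worst-case expected excess risk at least $n^{-1/\underline\gamma-o(1)}$.

Since $\underline\gamma>d/r$, part 2 always gives a polynomial separation. For $D\ge(r-1)d$, the two exponents are $r/d$ and $2/d$. The learner in 2(a) interpolates the costs and is different from the minimizer in part 1.

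*Proof.* (1) The losses $f(z)=J_z(\mathcal G(z,\cdot))-V(z)$ lie in a fixed interval $[0,b]$. Write $\hat{\mathbb E}$ for the empirical mean. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives
$$\mathbb E\exp\Big(\frac nb\big(\tfrac12\mathbb Ef-\hat{\mathbb E}f\big)\Big)\le1.$$
Sum this over a $1/n$-net of the class. Jensen's inequality, the bound (1) and the Lipschitz dependence of $J_z$ on bounded controls give
$$\mathbb E\sup_f\big(\tfrac12\mathbb Ef-\hat{\mathbb E}f\big)\le\frac{CN\log(Nn)}n$$
for networks of size at most $N$. Subtracting $V$ does not change the empirical minimizer. Hence
$$\mathbb E\,\mathcal E(\hat{\mathcal G})\le2\inf\mathcal E+\frac{CN\log(Nn)}n.$$
Lemmas 2, 3 and 8 bound the infimum by $N^{-1/\gamma+o(1)}$. Substitute $N=n^{\gamma/(1+\gamma)}$.

(2a) Choose any $\tilde B$ in the ball that reproduces the observed functionals, and play its optimal controls. Lemma 1 supplies a common $U$ for $B$ and $\tilde B$. For each $|p|\le R_0$, the difference $f=F(\cdot,p)-\tilde F(\cdot,p)$ has bounded $C^r$ norm and vanishes at every sample.

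Let $\delta$ be the largest distance from a task to the sample. If $\delta$ is small, each task lies in a subcube of side $C_1\delta$, for a large constant $C_1$. By Markov's inequality for polynomials, the supremum of a polynomial of degree less than $r$ on this subcube is at most twice its maximum modulus at the samples inside it.

Applying this to the Taylor polynomial of $f$ gives $\|f\|_\infty\le C\delta^r$. The same bound is trivial when $\delta$ is not small. The excess risk is therefore at most $C\delta^r$. A union bound over grid cubes gives $\mathbb E\delta^r\le C(\log n/n)^{r/d}$.

(2b) Apply Lemma 5 with $\epsilon=n^{-1/\underline\gamma-o(1)}$, chosen so that $K\ge2n$. Draw $\sigma$ uniformly and define $B$ by (10). Label each task by the control leading to the zero from Lemma 5(1). Every optimal value is zero, and each label depends only on the task and the sign of its box.

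With probability at least $2^{-d-1}$, a new task lies in the core of an unsampled box. The sign of that box is independent of the data. So, with conditional probability at least $1/2$, the learner's terminal state has $\sigma_jx_1\le0$. Its cost is then at least $\epsilon$, by Lemma 5(2) and (11). Averaging over $\sigma$ proves the claim. ∎

## 6 Related Works

**Amortized optimization.** The closest work is [1], which supplies the model and the question. Pan, Shen, Castellano and Mallada [13] count the stored solutions needed for convex problems with Lipschitz parameter dependence. Their bounds match in the strongly convex case, and the decision dimension does not enter the exponent. Jin et al. [14] bound covering numbers of definable solution maps by stratifying them into finitely many smooth pieces. A $C^r$ bound on the data provides no such stratification.

**Lower bounds.** Gaubert, McEneaney and Qu [12] show that approximating value functions by maxima of quadratics with a common Hessian requires order $\epsilon^{-d/2}$ terms. That bound concerns one representation of the value function. Ours concerns the controls, applies to every model class satisfying (1), and holds when the value function is identically zero. Lanthaler and Stuart [15] prove lower bounds for operators with infinite-dimensional inputs. Our examples already occur with a single task parameter.

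**Geometry of smooth functions.** Our proofs build on several classical ideas.

- The digit arrangement in Lemma 4 follows Whitney's example of a function that is nonconstant on a connected set of critical points [7].
- Lemmas 6 and 7 use Yomdin's method for quantitative Sard theorems [9, 10].
- Assigning length scales to second derivatives of a nonnegative function goes back to Fefferman and Phong [11].

Circuit simulation, counting lower bounds and the fast-rate argument in Section 5 are standard. To our knowledge, the recursion in Lemma 4, the matching count in Lemmas 7 and 8, and the exponent (2) are new.

## 7 Conclusion

Under Assumption 1, the worst-case price of amortization is close to that of the cheaper of a library and a model, in the precise sense of Theorem 1. When $D\ge(r-1)d$, the library is optimal and the exponent is $d/2$. For one parameter and a piecewise smooth value function, the whole transition is given by a truncated binomial mean.

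We have not determined the exact exponent for $D<(r-1)d$ when $d\ge2$, or when $d=1$ and Assumption 2 fails. In those cases Theorem 1 gives two-sided bounds. Our upper bounds require smooth dynamics and running costs, with finite smoothness confined to the terminal cost. All results are asymptotic, with constants that may grow rapidly in $D$ and $r$. We do not analyze the optimization error of training.

## References

[1] W. Xu, J. Han and R. Lai. Self-supervised amortized neural operators for optimal control: scaling laws and applications. arXiv:2512.24897.

[2] B. Amos. Tutorial on amortized optimization. *Foundations and Trends in Machine Learning* 16, 2023.

[3] M. Chen, H. Jiang, W. Liao and T. Zhao. Nonparametric regression on low-dimensional manifolds using deep ReLU networks. *Information and Inference* 11, 2022.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

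[5] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 1974.

[6] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16, 1975.

[7] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal* 1, 1935.

[8] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[9] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen* 264, 1983.

[10] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.

[11] C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences* 75, 1978.

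[12] S. Gaubert, W. McEneaney and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. *CDC-ECC*, 2011. arXiv:1109.5241.

[13] S. Pan, Z. Shen, A. Castellano and E. Mallada. The power of memory: memory–computation tradeoffs in semi-amortized parametric optimization. arXiv:2612.17997.

[14] M. Jin, V. Khattar, H. Kaushik, B. Sel and R. Jia. On solution functions of optimization: universal approximation and covering number bounds. arXiv:2212.01314.

[15] S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.
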